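# Budgeted Multi-Armed Bandits with State Transitions: Tight Regret Bounds Free of the Minimum Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted Multi-Armed Bandits in which each pull also moves the learner to a random state, and the state determines which arms are available next. With one state, this is the variable-cost model of Xu and Xu (JAIR, 2025), who asked whether their budget-based analysis can work without knowing the minimum mean cost $\lambda$. In general it is a communicating semi-Markov decision process, for which the regret bound of Fruit and Lazaric (AISTATS, 2017) grows polynomially in $1/\lambda$. We give an algorithm whose only numerical input is the budget $B$. Its regret bounds contain neither $\lambda$ nor the number of pulls, even inside a logarithm. The first is a finite-budget $O(\ln B)$ bound, whose dependence on the density gap, the number of arms and the bias span is optimal up to an absolute constant. The second is a worst-case bound, whose leading term is optimal up to a factor $O(\sqrt{\ln B})$. The main idea is to charge each arm for the cheapest round trip through it.

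## 1. Introduction

Budgeted Multi-Armed Bandit (MAB) models describe learning that ends when a resource runs out (Tran-Thanh et al., 2012; Ding et al., 2013). Xu and Xu (2025) argued that regret in these models should be accounted for in budget rather than in rounds, and one of their motivating examples is a battery-powered UAV. A UAV also has a position. Its actions change what it can do next, and some of them use far less energy than others. The number of rounds then says little about how much has been spent.

This paper shows that rounds can be removed from the regret altogether, even when actions have lasting consequences.

**Budgeted MAB with State Transitions** (BMAB-ST). There is a set $\mathcal S$ of $S$ states and a set $J$ of $K$ arms. Arm $j$ is available in one state $s_j$, and the set $J(s)$ of arms available in each state $s$ is nonempty. Pulling $j$ reveals a reward $V\in[0,1]$, a cost $C\in[0,1]$ and the next state $Y$. These triples are *i.i.d.* across pulls of $j$ and independent across arms. Their joint law is arbitrary and unknown, with reward mean $v_j$ and cost mean $c_j$.

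The process ends with the first pull that takes the total cost above $B$, and the reward of that pull is forfeited. The regret is $R(\mathrm{ALG})=\mathbb E[\mathrm{OPT}]-\mathbb E[\mathrm{ALG}]$, where OPT is the best adaptive strategy that knows the distributions.

We assume $B\ge K\ge2$ and $\lambda\doteq\min_jc_j>0$. The value of $\lambda$ is unknown and may be arbitrarily small compared with $1/B$. We also assume that the instance is *communicating*: every state can be reached from every other.

**Cycles and Density Gaps.** A *policy* selects one arm in each state. A *cycle* $\nu\in\mathbb R_+^J$ is the stationary distribution over arms of a recurrent class of a policy. Its density is $\rho(\nu)=(\nu\cdot v)/(\nu\cdot c)$. Let $\rho_*$ be the largest density, assumed positive. Let $d_j$ be the smallest positive gap $\rho_*-\rho(\nu)$ among cycles with $\nu_j>0$, and set $d_j=\rho_*$ if there is none. Several cycles may be optimal. When $S=1$, cycles are single arms, and $d_j$ is the usual density gap of a suboptimal arm.

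Table 1: A glossary of notations.

| Symbol | Meaning |
|---|---|
| $(a)_+$ | $\max(a,0)$ |
| $\nabla_jf=\mathbb E[f(Y)]-f(s_j)$ | Mean change of $f:\mathcal S\to\mathbb R$ under arm $j$ |
| $p_*=1/\rho_*$ | Best price of one unit of reward |
| $D_s(x)$ | Least expected cost of reaching $s$ from $x$ |
| $D=\max_{s,x}D_s(x)$ | Diameter, measured in budget |
| $w$, and $W=\max_s w(s)$ | Optimal bias and its span, measured in budget |
| $\gamma_j=c_j-p_*v_j+\nabla_jw$ | Budget wasted by a pull of $j$ |
| $\ell_j=c_j+\mathbb E[D_{s_j}(Y)]$ | Cost of the cheapest round trip through $j$ |
| $\Lambda=1+p_*+W$ | Scale of the leading terms |
| $M=1+p_*+D$ | Scale of the lower-order terms |

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in our theorems and proofs are absolute.

## 2. Main Techniques

Let $T$ be the number of pulls, including the last, and let $N_j$ count the pulls of $j$. Then $\mathbb E[T]\le(B+1)/\lambda<\infty$.

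Consider a stretch of pulls between two stopping times, with finite expected length. Condition on the history at its start. Suppose it leads from $x$ to a random state $x'$ and pulls each arm $j$ an expected $\mu_j$ times. By optional stopping, its expected cost is $\mu\cdot c$, its expected reward is $\mu\cdot v$, and
$$\sum_j\mu_j\nabla_jf=\mathbb E[f(x')]-f(x)\qquad\text{for every }f. \tag{1}$$

We use two standard optimality equations. The first is for shortest paths with positive costs (Bertsekas & Tsitsiklis, 1991). The function $D_s$ is finite, is attained by a policy, and satisfies
$$D_s(s)=0,\qquad \min_{j\in J(x)}(c_j+\nabla_jD_s)=0\quad(x\ne s). \tag{2}$$
The second is for communicating semi-Markov decision processes (Puterman, 1994, Chapter 11; Fruit & Lazaric, 2017, Section 2). After division by $-\rho_*$, it gives a function $w$, which we normalize by $\min_s w(s)=0$, such that
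$$\min_{j\in J(x)}\gamma_j=0\qquad\text{for every }x. \tag{3}$$
Along the cheapest route from $x$ to $s$, (1) gives $0\le\mu\cdot\gamma\le D_s(x)+w(s)-w(x)$. Hence $W\le D$ and $\Lambda\le M$.

**The Budget-based Decomposition.** The following lemma combines the decomposition of Xu and Xu (2025) with the Bellman gaps of Burnetas and Katehakis (1997).

**Lemma 1.** *Every algorithm satisfies* $\big|R(\mathrm{ALG})-\rho_*\sum_j\mathbb E[N_j]\gamma_j\big|\le\rho_*\Lambda$.

*Proof.* Let $x$ be the initial state. The $T$ pulls cost between $B$ and $B+1$, and the forfeited reward is at most 1. By (1) with $f=w$,
$$\mathbb E[\mathrm{ALG}]+\rho_*\sum_j\mathbb E[N_j]\gamma_j\ \in\ \rho_*(B-w(x))+[-1,\ \rho_*(1+W)].$$
This interval has length $\rho_*\Lambda$. It also contains $\mathbb E[\mathrm{OPT}]$, because $\gamma\ge0$ and some policy uses only arms with $\gamma_j=0$. □

Lemma 1 does not by itself remove time. An optimistic algorithm typically makes an error of order at least $1/n$ on the $n$th pull of an arm, and it replans whenever a count doubles. Both effects contribute $\ln N_j$, which can be as large as $\ln(B/\lambda)$. With one state, a cheap arm can waste only a little, since $\gamma_j\le c_j$. With transitions, an almost free arm can lead to a very bad state.

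**A Round-trip Analysis Framework.** We replace $c_j$ by the round-trip cost $\ell_j$. Lemma 5 will show that the error of our algorithm on arm $j$ is at most $\ell_j$. The next lemma shows that the budget also limits the total round-trip cost. Call $\nu\in\mathbb R_+^J$ a *circulation* if $\sum_j\nu_j\nabla_jf=0$ for every $f$. Every cycle is a circulation.

**Lemma 2.** *The expected counts $\mu$ of a stretch satisfy $\mu\cdot\ell\le S(\mu\cdot c+D)$. A circulation $\nu$ satisfies $\nu\cdot\ell\le S\,\nu\cdot c$.*

*Proof.* Fix $s$. By (2), $c_j+\nabla_jD_s$ is nonnegative for every arm, and it equals $\ell_j$ for $j\in J(s)$. Therefore
$$\sum_{j\in J(s)}\mu_j\ell_j\le\mu\cdot c+\sum_j\mu_j\nabla_jD_s.$$
The last sum is at most $D$ for a stretch and is zero for a circulation. Now sum over $s$. □

We will close each phase of the algorithm into a circulation and analyze it one cycle at a time, using a classical fact.

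**Lemma 3.** *Every circulation is a nonnegative combination of cycles.*

*Proof.* Let $\nu\ne0$. In each state that has an arm with $\nu_j>0$, select one such arm. Inflow equals outflow at every state, so the selected arms never leave this set of states. Thus some cycle is supported on them. Subtract the largest multiple of it that keeps $\nu$ nonnegative. The result is a circulation with smaller support, and induction finishes the proof. □

## 3. Main Contributions

Both upper bounds are achieved by one algorithm, LPP (Lowest Plausible Price), stated in Section 4. It is given $B$ and the sets $J(s)$. It needs no bound on $\lambda$, $\rho_*$, $W$, $D$ or the gaps.

### 3.1 Logarithmic Regret Bounds for BMAB-ST

**Theorem 1.** *On every instance of* BMAB-ST *and for every $B\ge K$,*
$$R(\mathrm{LPP})=O\bigg(\rho_*\ln B\sum_{j\in J}\Big(\frac{\Lambda\rho_*}{d_j}+SM\ln\frac{2S\rho_*}{d_j}\Big)\bigg).$$

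**Comparison with the Work (Xu & Xu, 2025).** Their algorithm ULV treats $S=1$ and takes $\lambda$ as input. When all positive gaps equal a small $d$, their coefficient of $\ln B$ is $O(K/(d\lambda^3))$. Ours is $O(K\rho_*(1+\rho_*)/d)$. Algorithms that do not take $\lambda$ as input were already known for one state (Xia et al., 2015; Heyden et al., 2024). Theorem 1 removes $\lambda$ from both the algorithm and the bound for arbitrary communicating transitions.

**Comparison with the Work (Jaksch et al., 2010).** With unit costs and $S\ge2$, BMAB-ST is average-reward reinforcement learning. The best finite-time bound in terms of the gain gap that we know of is their Theorem 4. It is $O(D^2SK\ln B/g)$ plus a term depending on the mixing times of policies, where $g\le\min_jd_j$ is the gap between the best and second-best gains. Theorem 1 gives
$$O\big(DK\ln B\,(1/g+S\ln(2S/g))\big).$$
Even in this special case, the coefficient of $(\ln B)/g$ falls by a factor $DS$, and the mixing term disappears.

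### 3.2 Worst-case Regret Bounds for BMAB-ST

**Theorem 2.** *On every instance of* BMAB-ST *and for every $B\ge K$,*
$$R(\mathrm{LPP})=O\Big(\rho_*\sqrt{K\Lambda B\ln B}+\rho_*SKM\ln^2B\Big).$$

**Comparison with the Work (Fruit & Lazaric, 2017).** They study semi-Markov decision processes, where costs are holding times. Their algorithm needs $\lambda$ and a bound $R_{\max}\ge\max_jv_j/c_j$. For $R_{\max}\ge1$, its regret after $n$ pulls is $\tilde O\big(R_{\max}(1+D\sqrt S)\sqrt{Kn}\big)$. Under a budget, $n$ can be $B/\lambda$ and $R_{\max}$ can be $1/\lambda$. Theorem 2 depends on neither.

They also left open a gap of $\sqrt{DS}$ between their upper and lower bounds. Running LPP with $B=n$ covers the first $n$ pulls. For $\rho_*\le1$, Proposition 1 below then gives expected regret with leading term $O(\sqrt{(1+D)Kn\ln n})$. This removes that factor for bounded rewards and holding times. For unit costs, this leading term was already known up to logarithms (Boone & Zhang, 2024; Zamir et al., 2026).

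### 3.3 Lower Bounds for BMAB-ST

Call an algorithm *consistent* if, on each fixed instance, its regret is $o(B^a)$ for every $a>0$.

**Theorem 3.** *Let $K\ge3$, $\rho>0$, $D\ge4+1/\rho$ and $0<\lambda\le\min(1,1/(2\rho))$. Consider the two-state instances with $K$ arms, all costs equal to $\lambda$, diameter $D$, $\rho\le\rho_*\le2\rho$ and $D/2\le\Lambda\le M\le2D$.*

*(1) For every $0<d\le\rho/3$, one of these instances has gap $d$ on all suboptimal cycles and forces every consistent algorithm to satisfy*
$$\liminf_{B\to\infty}\frac{R(\mathrm{ALG})}{\ln B}\ge\frac{(K-2)D\rho^2}{48d}.$$

*(2) If $B/(KD)$ exceeds an absolute constant, every algorithm has regret $\Omega(\rho\sqrt{KDB})$ on one of these instances.*

On these instances, Theorem 1 is tight up to an absolute constant, and the leading term of Theorem 2 is tight up to $O(\sqrt{\ln B})$.

## 4. Main Algorithms

Define
$$\mathcal H=\{2^{-i}:i=0,1,\dots,\lceil2\log_2B\rceil+9\},\qquad L=\ln(9K^2|\mathcal H|B).$$
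Then $1\le L=O(\ln B)$ and $\min\mathcal H\le1/(512B^2)$.

Given a price $p\ge0$ and a potential $\phi:\mathcal S\to\mathbb R_+$, the *excess* of an outcome of arm $j$ is
$$X^{p,\phi}=C-pV+\phi(Y)-\phi(s_j).$$
A subscript $i$ refers to the $i$th sample of the arm under discussion. Arm $j$ *passes* at $(p,\phi)$ on its first $n$ samples if
$$\sum_{i=1}^n\ln\big(1+\eta X_i^{p,\phi}\big)\le2L\quad\text{for all }\eta\in\mathcal H\text{ with }\eta\,(2+p+\phi(s_j))\le\tfrac12. \tag{4}$$
The restriction on $\eta$ keeps the argument of each logarithm above $1/2$. The algorithms always test an arm on all its samples so far. An arm with no samples passes.

**Algorithm 1:** The Planning Step at Round $t$ (PLAN).

1. **Initialization:** Set $\kappa=1/t$, $p=0$ and $\phi\equiv0$.
2. **While** some state $s$ has no arm that passes at $(p,\phi)$ **do:**
   - Increase $\phi(s)$ by $\kappa$.
   - If now $\min\phi>0$, increase $p$ by $\kappa$ and reset $\phi\equiv0$.
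   - If now $p>B$ or $\max\phi>B$, give up.
3. **Return** $p$, $\phi$ and a policy that selects a passing arm in every state.

**Algorithm 2:** Lowest Plausible Price for BMAB-ST (LPP). Repeat the following *phase* until the budget is exceeded.

1. Call PLAN, and record the current number $n_j^0$ of samples of each arm. If PLAN gives up, follow an arbitrary policy to the end.
2. Follow the returned policy. After each pull, end the phase if the arm $j$ just pulled has at least $2n_j^0$ samples **and** does not pass at $(p,\phi)$.

**Remarks.** (1) With one state, PLAN returns an arm with the lowest plausible price, that is, the highest upper confidence bound on density.

(2) PLAN makes $O(SB^2t^2)$ iterations, so the computation is polynomial in $K$, $B$ and the number of pulls.

(3) The statistic in (4) is the dual form of the empirical divergence of Honda and Takemura (2010). Doubling phases come from Jaksch et al. (2010), and Boone and Gaujal (2023) also end phases by a test. We require both conditions, because doubling alone can create on the order of $\ln(1/\lambda)$ phases.

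## 5. Regret Analysis for BMAB-ST

Theorems 1 and 2 follow from one bound.

**Proposition 1.** *Let $\epsilon\in[1/B,1]$ and $\delta_j=\max(d_j/\rho_*,\epsilon)$. Then* LPP *satisfies*
$$\sum_j\mathbb E[N_j]\gamma_j\le\epsilon B+O(L)\sum_j\Big(\frac{\Lambda}{\delta_j}+SM\ln\frac{2S}{\delta_j}\Big).$$

By (1), the left side is at most $B+1+W$. This proves the proposition when $M>B$, so we assume $M\le B$ from now on.

For an outcome of arm $j$, write $X^*=X^{p_*,w}$ and $\sigma_j^2=\mathbb E[(X^*)^2]$. Then $\mathbb E[X^*]=\gamma_j$ and $|X^*|\le M$. Consider the following conditions on the first $n$ samples of $j$, for all $\eta\in\mathcal H$ and $y\in\mathcal S$.

- **(C1)** For each $X^\circ\in\{X^*,X^{0,D_y}\}$ that has mean zero and satisfies $\eta X^\circ\ge-1/2$ almost surely,
$$\sum_{i\le n}\ln(1+\eta X_i^\circ)\le L.$$
- **(C2)** For each $\xi\in\{\pm\eta V,\ \pm\eta\mathbf 1\{Y=y\},\ -\eta X^*,\ (\eta X^*)^2\}$ with $|\xi|\le1$ almost surely,
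$$\sum_{i\le n}(\xi_i-\mathbb E[\xi])\le n\mathbb E[\xi^2]+L.$$
- **(C3)** If $n\ell_j\le e^{-L}$, then $\sum_{i\le n}(C_i+D_{s_j}(Y_i))\le1$.

Round $t$ is *clean* if these conditions hold for every arm and every $n$ up to its number of pulls before $t$. This is determined by the history before round $t$, and the clean rounds form an initial segment of the run. A *clean phase* is one that starts in a clean round.

**Lemma 4.** *All rounds are clean with probability at least $1-1/B$.*

*Proof.* By Ville's inequality, a nonnegative supermartingale started at 1 ever exceeds $e^L$ with probability at most $e^{-L}$. For (C1), apply it to $\prod_{i\le n}(1+\eta X_i^\circ)$. For (C2), apply it to $\exp\sum_{i\le n}(\xi_i-\mathbb E[\xi]-\mathbb E[\xi^2])$, which is a supermartingale because $e^x\le1+x+x^2$ on $[-1,1]$.

The terms in (C3) are nonnegative with mean $\ell_j$. Markov's inequality at $n=\lfloor e^{-L}/\ell_j\rfloor$ bounds its failure probability by $e^{-L}$.

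Each arm has at most $(3S+5)|\mathcal H|+1\le9K|\mathcal H|$ conditions, so a union bound completes the proof. □

The next lemma shows that PLAN is optimistic and that its potential respects the true travel costs exactly. It uses monotonicity of the test, in the spirit of Zhang et al. (2021), to obtain a pointwise form of the diameter bound of Jaksch et al. (2010).

**Lemma 5.** *In a clean round,* PLAN *does not give up. Its output satisfies $p\le p_*$, $0\le\phi\le D$, and $\phi(x)-\phi(y)\le D_y(x)$ for all $x,y$. Consequently, for every arm $j$,*
$$X^{p,\phi}\le C+D_{s_j}(Y)\qquad\text{and}\qquad g_j\doteq\mathbb E[X^{p,\phi}]\le\ell_j, \tag{5}$$
*where the expectation is over a fresh outcome of $j$.*

*Proof.* Let $\lfloor\cdot\rfloor_\kappa$ denote rounding down to a multiple of $\kappa$. Let $(p^\circ,f)$ be either $(p_*,w)$ or $(0,D_y)$. Let $x$ be a state, with $x\ne y$ in the second case.

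*Claim.* Suppose that $p\ge\lfloor p^\circ\rfloor_\kappa$, and that for some $b\ge0$ we have $\phi\le b+\lfloor f\rfloor_\kappa$ with equality at $x$. Then some arm in $J(x)$ passes.

By (2) or (3), there is an arm in $J(x)$ for which $X^\circ=X^{p^\circ,f}$ has mean zero. The hypotheses give
$$X^{p,\phi}\le X^\circ+2\kappa,\qquad X^\circ\ge-p^\circ-f(x)\ge-(2+p+\phi(x)).$$
Every $\eta$ tested in (4) thus satisfies $\eta X^\circ\ge-1/2$ and $\eta\le1/4$. By concavity of the logarithm,
$$\ln(1+\eta X^{p,\phi})\le\ln(1+\eta X^\circ)+4\eta\kappa\le\ln(1+\eta X^\circ)+\kappa.$$
The arm has fewer than $t=1/\kappa$ samples. By (C1), the sum in (4) is at most $L+1\le2L$, which proves the claim.

Now fix $y$. The inequality $\phi\le\phi(y)+\lfloor D_y\rfloor_\kappa$ holds when $\phi\equiv0$, and raising $\phi(y)$ preserves it. By the claim, another coordinate is raised only when the inequality is strict there. Both sides are multiples of $\kappa$, so this also preserves it. The inequality therefore holds throughout PLAN. At the end of each iteration $\min\phi=0$, and hence $\phi\le D$.

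If the price reaches $\lfloor p_*\rfloor_\kappa$, then $\phi\equiv0$ at that moment. The same argument with $b=0$ shows that $\phi\le\lfloor w\rfloor_\kappa$ from then on. Since $\min w=0$, the price is never raised again.

As $p_*,D\le B$, PLAN does not give up. Finally, (5) follows from $\phi(Y)-\phi(s_j)\le D_{s_j}(Y)$ and $pV\ge0$. □

**Lemma 6.** *The expected number of clean phases is $O(KL)$.*

*Proof.* Each clean phase after the first begins because some arm $j$, with $n$ samples, failed the test of the preceding clean phase. Since $\ln(1+x)\le x$, failure implies $\sum_{i\le n}X_i^{p,\phi}>1$. By (5) and (C3), $n\ell_j>e^{-L}$.

The successive counts at which $j$ ends a phase at least double. So $j$ accounts for at most $1+\log_2(1+e^L\ell_jN_j)$ clean phases. Lemma 2 gives $\ell_j\mathbb E[N_j]\le S(B+1+D)\le2B^2$. Apply Jensen's inequality and sum over $j$. □

Fix a clean phase and its pair $(p,\phi)$. Put
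$$a=p_*-p\in[0,M],\qquad u=\phi-w\in[-M,M]^{\mathcal S},\qquad\omega(x)=\frac{x^2}{M}+\frac{|x|}{S},$$
and define
$$z_j=v_j\,\omega(a)+\mathbb E\big[\omega(u(Y)-u(s_j))\big].$$
The quantity $z_j$ measures how far the planned pair is from the true pair, as seen by arm $j$. The linear part of $\omega$ lets a finite grid $\mathcal H$ handle arbitrarily small differences, so no union bound over sample counts is needed.

**Lemma 7.** *Suppose arm $j$ passes at $(p,\phi)$ on its first $m\ge1$ samples, and these satisfy (C2). For every $\eta\in\mathcal H$ with $\eta\le1/(256M)$,*
$$g_j\le5\eta\sigma_j^2+\frac{z_j}{16}+\frac{5L/\eta+65SML}{m}.$$

*Proof.* Write $X=X^{p,\phi}=X^*+Z$, where
$$Z=aV+\sum_{y\ne s_j}(u(y)-u(s_j))\mathbf 1\{Y=y\}\doteq\sum_{k=1}^Sa_k\zeta_k.$$
Here $|a_k|\le2M$, and $\zeta_k\in[0,1]$ has mean $\bar\zeta_k$. We have $z_j=\sum_k\bar\zeta_k\omega(a_k)$. At most two of the $\zeta_k$ are nonzero at once, so $Z^2\le2\sum_ka_k^2\zeta_k$.

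This $\eta$ is tested in (4), because $2+p+\phi(s_j)\le2M$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, passing implies $\sum_iX_i\le\eta\sum_iX_i^2+2L/\eta$. Therefore
$$mg_j\le\frac{2L}{\eta}+\sum_i(\gamma_j-X_i^*)+2\eta\sum_i(X_i^*)^2+2\eta\sum_iZ_i^2+\sum_i(\mathbb E[Z]-Z_i). \tag{6}$$
Applying (C2) to $-\eta X^*$, to $(\eta X^*)^2$ and to each $\zeta_k$ gives, respectively,
$$\sum_i(\gamma_j-X_i^*)\le m\eta\sigma_j^2+\frac L\eta,\qquad 2\eta\sum_i(X_i^*)^2\le4m\eta\sigma_j^2+\frac{2L}\eta,$$
$$2\eta\sum_iZ_i^2\le4\eta\sum_ka_k^2(2m\bar\zeta_k+L)\le\frac{mz_j}{32}+SML.$$

For the last sum in (6), let $\theta_k$ be the largest element of $\mathcal H$ not exceeding $(|a_k|/M+1/S)/32$. It exists because $S\le B$, and it is at least half of that number. For $a_k\ne0$, (C2) applied to $-\mathrm{sgn}(a_k)\theta_k\zeta_k$ gives
$$a_k\sum_i(\bar\zeta_k-\zeta_{k,i})\le|a_k|\Big(m\theta_k\bar\zeta_k+\frac L{\theta_k}\Big)\le\frac{m\bar\zeta_k\omega(a_k)}{32}+64ML.$$
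The last sum is thus at most $mz_j/32+64SML$. Substituting the four bounds into (6) proves the lemma. □

Let $\eta_j$ be the largest element of $\mathcal H$ not exceeding $\min\{\delta_j/(480\Lambda),\,1/(256M)\}$. It exists because $\delta_j\ge1/B$ and $\Lambda\le M\le B$. Following the clipping idea of Simchowitz and Jamieson (2019), define the *residual* of each arm in the phase by
$$r_j=\Big(g_j-10\eta_j\sigma_j^2-\frac{\delta_j\ell_j}{8S}-\frac{z_j}{16}\Big)_+. \tag{7}$$
It is determined at the start of the phase, and $r_j\le\ell_j\le M$ by (5).

**Lemma 8.** *On every run, the sum of the current residual $r_j$ over all clean rounds in which $j$ is pulled is*
$$O(L)\Big(\frac\Lambda{\delta_j}+SM\ln\frac{2S}{\delta_j}\Big).$$

*Proof.* The first pull contributes at most $M$. Consider a pull in a clean round with $n\ge1$ earlier samples. By the rule for ending phases, either $j$ passes on these $n$ samples, or $n<2n_j^0$ and it passed on the first $n_j^0$. So Lemma 7 applies with some $m\ge\lceil n/2\rceil$.

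Consider **Case 1**, when $m\sigma_j^2\eta_j^2\ge L$. Taking $\eta=\eta_j$ gives
$$5\eta\sigma_j^2+\frac{5L}{\eta m}\le10\eta_j\sigma_j^2.$$

Consider **Case 2**, when $m\sigma_j^2\eta_j^2<L$. Take the largest $\eta\in\mathcal H$ with $m\sigma_j^2\eta^2\le L$ and $\eta\le1/(256M)$. It exists because $\eta_j$ qualifies. Then $1/\eta\le2\sigma_j\sqrt{m/L}+512M$, so
$$5\eta\sigma_j^2+\frac{5L}{\eta m}\le15\sigma_j\sqrt{\frac Lm}+\frac{2560ML}{m}.$$

Put $Q=2625SML$. The two cases, together with $g_j\le\ell_j$, give $r_j\le\beta(m)$, where
$$\beta(m)=15\sigma_j\sqrt{\frac Lm}\;\mathbf 1\{m\sigma_j^2\eta_j^2<L\}+\min\Big(\ell_j,\frac Qm\Big)\mathbf 1\Big\{m<\frac{8SQ}{\delta_j\ell_j}\Big\}.$$
The function $\beta$ is nonincreasing and does not depend on the phase. The total is therefore at most
$$M+2\int_0^\infty\beta(m)\,dm\le M+\frac{60L}{\eta_j}+2Q\Big(1+\ln\frac{8S}{\delta_j}\Big).$$
Note that $\ell_j$ cancels in the integral. The bound $1/\eta_j\le960\Lambda/\delta_j+512M$ finishes the proof. □

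It remains to show that the residuals control the wasted budget. We bound the terms $z_j$ by the errors $g_j$ themselves. Arguments of this kind for the quadratic part appear in Zhang et al. (2021) and Tarbouriech et al. (2021). For the linear part we use a discrete form of Tanaka's formula.

**Lemma 9.** *In a clean phase, every circulation $\nu$ satisfies $\nu\cdot\gamma\le\epsilon\,\nu\cdot c+4\,\nu\cdot r$.*

*Proof.* By Lemma 3, we may assume that $\nu$ is a cycle. Put $\delta=1-\rho(\nu)/\rho_*$, so that $\nu\cdot\gamma=\delta\,\nu\cdot c$. The claim is immediate if $\delta\le\epsilon$. Otherwise, $\delta_j\le\delta$ for every arm on the cycle.

Let $G=\sum_j\nu_j(g_j)_+$. The identity $g_j=\gamma_j+av_j+\nabla_ju$ gives
$$\nabla_ju\le g_j\qquad\text{and}\qquad\nu\cdot\gamma+a\,\nu\cdot v\le G. \tag{8}$$
We bound in turn the three terms subtracted in (7).

*The variance term.* Since $-\nabla_jw\le c_j$,
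$$\mathbb E[(w(Y)-w(s_j))^2]=\nabla_j(w^2)-2w(s_j)\nabla_jw\le\nabla_j(w^2)+2Wc_j.$$
Thus $\sigma_j^2\le3\big(c_j+p_*^2v_j+\nabla_j(w^2)+2Wc_j\big)$. Using $p_*\,\nu\cdot v\le\nu\cdot c$, we obtain $\sum_j\nu_j\sigma_j^2\le6\Lambda\,\nu\cdot c$. Hence
$$\sum_j10\nu_j\eta_j\sigma_j^2\le\frac{\delta\,\nu\cdot c}{8}\le\frac G8.$$

*The round-trip term.* By Lemma 2,
$$\sum_j\nu_j\frac{\delta_j\ell_j}{8S}\le\frac{\delta\,\nu\cdot c}8\le\frac G8.$$

*The term $z_j$.* With $\mathrm{sgn}(0)=0$, define
$$F(x)=\frac{x^2}M+\frac1S\sum_y|x-u(y)|-3x,\qquad k_s=\frac{2u(s)}M+\frac1S\sum_y\mathrm{sgn}(u(s)-u(y))-3.$$
Then $k_s\in[-6,0]$. For every real $\Delta$,
$$F(u(s)+\Delta)-F(u(s))\ge k_s\Delta+\omega(\Delta).$$
Indeed, the quadratic contributes the extra $\Delta^2/M$, the summand $y=s$ contributes $|\Delta|/S$, and the other summands are convex. Take $s=s_j$ and $\Delta=u(Y)-u(s_j)$. By (8),
$$\mathbb E[\omega(u(Y)-u(s_j))]\le\nabla_j(F\circ u)+6(g_j)_+.$$
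Also $\omega(a)\le2a$. Summing against $\nu$ and using (8) again gives $\nu\cdot z\le2a\,\nu\cdot v+6G\le8G$.

Definition (7) now yields $G\le G/8+G/8+G/2+\nu\cdot r$. Therefore $\nu\cdot\gamma\le G\le4\,\nu\cdot r$. □

*Proof of Proposition 1.* Condition on the history at the start of a clean phase, in state $x$. The clean rounds of this phase form a stretch, with expected counts $\mu$ and a random final state $x'$. Let $\mu'$ be the expected counts of the cheapest route from $x'$ back to $x$. This route is used only in the analysis.

By (1), $\mu+\mu'$ is a circulation. We have $\mu'\cdot c\le D$, and Lemma 2 gives $\mu'\cdot r\le\mu'\cdot\ell\le2SD$. Since $\gamma\ge0$, Lemma 9 implies
$$\mu\cdot\gamma\le(\mu+\mu')\cdot\gamma\le\epsilon\,\mu\cdot c+4\,\mu\cdot r+9SD.$$

Sum over clean phases and take expectations. The first terms total at most $\epsilon(B+1)$. Because $r$ is fixed at the start of each phase, the second terms total four times the expected sum of residuals over clean pulls, which Lemma 8 bounds. The third terms total $O(SDKL)$ by Lemma 6.

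An unclean round occurs with probability at most $1/B$, by Lemma 4. Given the history before the first such round, (1) bounds the expected remaining sum of the $\gamma_j$ by $B+1+W\le2B$. Unclean rounds therefore contribute at most 2. □

*Proof of the Main Theorems 1 and 2.* Combine Proposition 1 with Lemma 1. For Theorem 1, take $\epsilon=1/B$ and use $\delta_j\ge d_j/\rho_*$. For Theorem 2, take $\epsilon=\min\{1,\sqrt{K\Lambda L/B}\}$ and use $\delta_j\ge\epsilon$, $\Lambda\le M$ and $\ln(2S/\epsilon)=O(\ln B)$. □

## 6. Lower-bound Analysis for BMAB-ST

We adapt the two-state construction of Jaksch et al. (2010).

*Proof of the Main Theorem 3.* Let $q=\lambda/D\le1/4$ and $\theta\in(0,1]$. The states are 0 and 1, and every pull costs $\lambda$. State 1 has one arm, which pays $2\rho\lambda$ and moves to state 0 with probability $q$. State 0 has arms $1,\dots,K-1$, which pay nothing. Arm $i$ moves to state 1 with probability $q_i$, so its cycle has density $2\rho/(1+q/q_i)$.

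Writing $q_{\max}=\max_iq_i$, equation (3) is solved by $w(1)=0$ and $w(0)=\lambda/q_{\max}$. The arms of state 0 have $\gamma_i=\lambda(1-q_i/q_{\max})$.

In the base instance, $q_1=q$ and $q_i=q/(1+\theta)$ for $i\ge2$. Here $\rho_*=\rho$, and each suboptimal cycle has gap $\rho\theta/(2+\theta)$. For $2\le j\le K-1$, the $j$th alternative changes only $q_j$, to $(1+\theta)q$. All these instances satisfy the conditions of the theorem, and every suboptimal arm in them has $\gamma_i\ge\lambda\theta/2$.

Fix $j$, mark quantities under the $j$th alternative by primes, and assume $B\ge8D$. The number of pulls $T=\lfloor B/\lambda\rfloor+1$ is deterministic, and $B/D\le qT\le2B/D$.

Let $T_0$ count the pulls made in state 0. The increments of the state sum to at least $-1$, and their conditional means sum to at most $2qT_0-q(T-T_0)$. If $T_0<T/4$, the centered increments thus sum to at least $qT/4-1\ge qT/8$. That martingale has second moment at most $2qT$. By Chebyshev's inequality,
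$$\mathbb P'[T_0<T/4]\le128D/B.$$

Let $A$ be the event $N_j\ge T/8$. If $A$ fails and $T_0\ge T/4$, the other arms of state 0 are pulled at least $T/8$ times. Lemma 1 therefore gives
$$\frac R\rho\ge\frac{\theta B}{16}\,\mathbb P[A]-2D,\qquad\frac{R'}\rho\ge\frac{\theta B}{16}\Big(\mathbb P'[\neg A]-\frac{128D}B\Big)-4D.$$

The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. So each pull of $j$ contributes at most $8\theta^2q$ to the divergence between the two runs, and other pulls contribute nothing. The Bretagnolle–Huber inequality states that $\mathbb P[A]+\mathbb P'[\neg A]\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (Lattimore & Szepesvári, 2020, Theorem 14.2). With the chain rule for divergence, it yields
$$\frac{R+R'}\rho\ge\frac{\theta B}{32}\exp\big(-8\theta^2q\,\mathbb E[N_j]\big)-14D. \tag{9}$$

For part (1), take $\theta=2d/(\rho-d)\le3d/\rho$, which makes the gap equal to $d$. Consistency and (9) force $\mathbb E[N_j]\ge(1-o(1))\ln B/(8\theta^2q)$ for each of the $K-2$ suboptimal arms. By Lemma 1,
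$$\liminf_{B\to\infty}\frac R{\ln B}\ge\frac{(K-2)\rho D}{16\theta}\ge\frac{(K-2)D\rho^2}{48d}.$$

For part (2), take $\theta=\frac14\sqrt{(K-2)D/B}$ and choose $j$ with $\mathbb E[N_j]\le T/(K-2)$. Then $8\theta^2q\,\mathbb E[N_j]\le1$, and (9) gives
$$\frac{R+R'}{\rho}\ge\frac{\sqrt{(K-2)DB}}{128e}-14D.$$
This is $\Omega(\sqrt{KDB})$ once $B/(KD)$ exceeds an absolute constant. □

## 7. Other Related Work

For one state, Cayci et al. (2020) obtain variance-dependent bounds with correlated and possibly heavy-tailed costs and rewards. Badanidiyuru et al. (2018) treat several resources without states. For unit costs, Boone (2025) attains the exact instance-dependent constant as the horizon tends to infinity. Theorem 1 does not attain that constant on every instance, but it is explicit, holds at every budget and allows variable costs.

Removing time from regret bounds has also been studied in episodic problems. Zhang et al. (2022) gave regret bounds independent of the episode length, and Zhou et al. (2026) obtained the optimal leading term up to logarithms. Those settings reset the learner after each episode, whereas in BMAB-ST every change of policy may require travel that is paid for from the budget.

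For stochastic shortest paths with positive costs, the bound of Tarbouriech et al. (2021) depends logarithmically on $1/\lambda$. Chen et al. (2023) showed that horizon-free regret is impossible there when costs may be exactly zero, a case that our assumption $\lambda>0$ excludes.

## 8. Conclusion and Future Directions

We extended the budget-based framework to communicating semi-Markov decision processes by charging each arm its round-trip cost. A single algorithm, given no instance parameters, achieves logarithmic regret and a nearly minimax leading term. Neither bound depends on how cheap the arms are or how many pulls the budget buys.

Three questions remain. We do not know whether the factor $SM$ in the lower-order terms is necessary. Our analysis assumes bounded outcomes, while temporally extended actions often have unbounded durations. It would also be interesting to find a counterpart of the round-trip cost when several budgets constrain one trajectory.

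## References

Badanidiyuru, A., Kleinberg, R., & Slivkins, A. (2018). Bandits with knapsacks. *Journal of the ACM*, *65*(3).

Bertsekas, D. P., & Tsitsiklis, J. N. (1991). An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, *16*(3).

Boone, V. (2025). Asymptotically optimal regret in communicating Markov decision processes. arXiv preprint.

Boone, V., & Gaujal, B. (2023). The regret of exploration and the control of bad episodes in reinforcement learning. In *ICML*.

Boone, V., & Zhang, Z. (2024). Achieving tractable minimax optimal regret in average reward MDPs. In *NeurIPS*.

Burnetas, A. N., & Katehakis, M. N. (1997). Optimal adaptive policies for Markov decision processes. *Mathematics of Operations Research*, *22*(1).

Cayci, S., Eryilmaz, A., & Srikant, R. (2020). Budget-constrained bandits over general cost and reward distributions. In *AISTATS*.

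Chen, L., Tirinzoni, A., Pirotta, M., & Lazaric, A. (2023). Reaching goals is hard: Settling the sample complexity of the stochastic shortest path. In *ALT*.

Ding, W., Qin, T., Zhang, X.-D., & Liu, T.-Y. (2013). Multi-armed bandit with budget constraint and variable costs. In *AAAI*.

Fruit, R., & Lazaric, A. (2017). Exploration–exploitation in MDPs with options. In *AISTATS*.

Heyden, M., Arzamasov, V., Fouché, E., & Böhm, K. (2024). Budgeted multi-armed bandits with asymmetric confidence intervals. In *KDD*.

Honda, J., & Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. In *COLT*.

Jaksch, T., Ortner, R., & Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, *11*.

Lattimore, T., & Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

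Simchowitz, M., & Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS*.

Tarbouriech, J., Zhou, R., Du, S. S., Pirotta, M., Valko, M., & Lazaric, A. (2021). Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. In *NeurIPS*.

Tran-Thanh, L., Chapman, A. C., Rogers, A., & Jennings, N. R. (2012). Knapsack based optimal policies for budget-limited multi-armed bandits. In *AAAI*.

Xia, Y., Li, H., Qin, T., Yu, N., & Liu, T.-Y. (2015). Thompson sampling for budgeted multi-armed bandits. In *IJCAI*.

Xu, E. Y., & Xu, P. (2025). A new regret-analysis framework for budgeted multi-armed bandits. *Journal of Artificial Intelligence Research*, *82*, 1943–1959.

Zamir, G., Zurek, M., & Chen, Y. (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

Zhang, Z., Ji, X., & Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *COLT*.

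Zhang, Z., Ji, X., & Du, S. S. (2022). Horizon-free reinforcement learning in polynomial time: The power of stationary policies. In *COLT*.

Zhou, R., Zhang, Z., Fazel, M., & Du, S. S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
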